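# Counting Cells: A Short Proof of the Consistency of PoET

Claude

*Autonomous unpublished manuscript*

## Abstract

PoET learns a nonparametric Poisson DAG from count data by running cross-fitted tests of equidispersion and conditional uncorrelatedness. Its graph-recovery guarantee was proved through a uniform convergence rate for Conway–Maxwell–Poisson (CMP) kernel regression. We give a short, self-contained proof that needs no uniform rate. A rare conditioning value is estimated badly but is also evaluated rarely, and the two effects cancel. The total squared regression error is therefore controlled by the number of conditioning values, and one second-moment calculation then handles both tests. The argument uses no lower bound on cell probabilities, exponential moment, exponential concentration inequality, or central limit theorem. It also gives a stronger theorem: the links need only be positive and of polynomial growth, and the statistics need not be truncated. The violation-detection guarantee for PoET follows from a short additional argument.

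## 1 Introduction

In a Poisson directed acyclic graph (DAG) model, each count is Poisson given its parents. Its conditional variance equals its conditional mean when all parents are conditioned on, and a missing parent inflates the variance. This fact identifies the graph (Park & Raskutti, 2015; see Ni, 2026, for a survey). The PoET algorithm of Anonymous (2027) turns it into a sequence of nonparametric tests. The main result of that paper, its Theorem 4, says that PoET returns the true graph with probability tending to one.

The original proof is long because it controls the regression error at every conditioning value, or *cell*, in a growing region. The least likely cell governs that error. The proof therefore bounds cell probabilities from below, treats the numerator and denominator of the smoother separately, and splits the residuals into bounded and tail parts. It also requires the radius of the region to grow more slowly than $\log n$.

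The tests, however, only need the squared error summed over the sample. A cell of probability $f$ is visited about $nf$ times, and its mean is estimated with squared error about $1/(nf)$. Its contribution to the sum does not depend on $f$. This cancellation is classical for partitioning estimates (Györfi et al., 2002), and we build the proof on it. Our contributions are listed below; Appendix A.1 relates them to earlier work.

- *From the worst cell to the number of cells.* A bias–variance inequality that holds even for empty cells shows that the total squared error is $O_p(n^\eta)$ for every $\eta>0$.
- *One argument for both tests.* The two statistics are the diagonal and off-diagonal cases of one residual product. Under the null, graph recovery requires only that they be bounded in probability.
- *Fewer hypotheses.* Graph recovery needs no Lipschitz condition, no uniform lower bound on the links, and no upper bound on the truncation threshold.

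## 2 Preliminaries

Let $\boldsymbol X=(X_1,\dots,X_p)$ take values in $\mathbb N_0^p$, with $p$ fixed. We observe $n$ independent copies $(X_{i1},\dots,X_{ip})$. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.1 Graph notation and layers

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with parent sets $\mathrm{Pa}(j)$ and induced subgraphs $G[A]$. A set is *ancestral* if it contains the parents of all its members. In a DAG $H$, the neighborhood $\mathrm{Ne}_H(k)$ consists of the parents of $k$, its children, and the other parents of those children.

Put $\mathcal L_{<t}=\bigcup_{s<t}\mathcal L_s$, where the layer $\mathcal L_t$ consists of the nodes outside $\mathcal L_{<t}$ whose parents all belong to $\mathcal L_{<t}$. Each $\mathcal L_{<t}$ is ancestral, and $\mathcal L_t$ is nonempty unless $\mathcal L_{<t}=V$.

### 2.2 Poisson DAG models

The vector $\boldsymbol X$ follows a Poisson DAG model over $G$ if its law factorizes along $G$ with

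$$X_j\mid \boldsymbol X_{\mathrm{Pa}(j)}\sim\mathrm{Poisson}\{\mu_j(\boldsymbol X_{\mathrm{Pa}(j)})\}.\tag{1}$$

The functions $\mu_j$ are the *links*. A set $S$ is *admissible* for $j$ if it contains neither $j$ nor a descendant of $j$. Define the residual and the dispersion gap by

$$e_{j,S}=X_j-\mathbb E(X_j\mid\boldsymbol X_S),\qquad \Delta_{j|S}=\mathbb E e_{j,S}^2-\mathbb EX_j.$$

The link at $j$ is *non-degenerate* if $\Delta_{j|S}>0$ for every admissible $S$ that misses a parent of $j$.

### 2.3 CMP kernels

For an integer $z\ge1$ and a bandwidth $h>0$, let $K_{z,h}$ be the probability mass function on $\mathbb N_0$ proportional to $\lambda^u/(u!)^{1/h}$, with $\lambda>0$ chosen to make its mean $z$. Let $K_{0,h}$ be the point mass at zero. For vectors, set $K_{z,h}(u)=\prod_sK_{z_s,h}(u_s)$, where an empty product is one. Both $K_{z,h}(z)$ and $K_{z,h}(0)$ are always positive.

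## 3 The PoET Procedure

This section restates the method of Anonymous (2027), in notation that covers both tests at once.

### 3.1 Layerwise learning

PoET maintains a set $A$ of assigned nodes and a graph $H$ on $A$, both initially empty. Given a tolerance $\epsilon>0$, each round performs the following search for every $j\notin A$. The tests and the quantity $Q$ are defined in Section 3.2.

1. **Screening.** Let $C$ contain each $k\in A$ for which the uncorrelatedness test of $j$ and $k$ given $\mathrm{Ne}_H(k)$ rejects. Set $S=C$.
2. **Expansion.** Pass once through the nodes $k\in A\setminus C$, stopping as soon as the equidispersion test of $j$ accepts $S$. Add $k$ to $S$ when $Q_{jj|S\cup\{k\}}-Q_{jj|S}\le\epsilon$. If the final $S$ is rejected, defer $j$.
3. **Pruning.** If $j$ was not deferred, pass once through the nodes $k\in S\setminus C$. Delete $k$ when the equidispersion test of $j$ accepts $S\setminus\{k\}$.

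At the end of the round, every node that was not deferred joins $A$, with its final $S$ as its parent set in $H$. The algorithm ends when $A=V$ or a round assigns nothing. It returns the graph $\widehat G$ with the edges of $H$, labeling the nodes in $A$ SELECTED and all others VIOLATION. PoET orders the two passes using the screening statistics; our proof holds for any order.

### 3.2 Local tests

Partition the sample, independently of the data, into a fixed number of folds $I_1,\dots,I_B$ with $|I_b^c|\ge cn$ for some $c>0$. Fix $S\subset V$ and write $Z_i=(X_{is})_{s\in S}$. For $i\in I_b$, $r\notin I_b$ and $j\notin S$, the weights and fitted residuals are

$$w_{ir}=\frac{K_{Z_i,h_n}(Z_r)}{\sum_{r'\notin I_b}K_{Z_i,h_n}(Z_{r'})},\qquad \widehat e_{ij}=X_{ij}-\sum_{r\notin I_b}w_{ir}X_{rj}.$$

Let $J_i=\mathbb 1\{\|Z_i\|_1\le\widetilde M_n\}$. The threshold $\widetilde M_n$ is either a deterministic $M_n$ or, in the adaptive version, the larger of $M_n$ and the empirical $\tau$-quantile of the $\|Z_r\|_1$, for a fixed $\tau\in(0,1)$.

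For $j,k\notin S$, possibly equal, put $\widehat\psi_i=\widehat e_{ij}\widehat e_{ik}-\mathbb 1\{j=k\}X_{ij}$ and

$$Q_{jk|S}=\frac1n\sum_iJ_i\widehat\psi_i,\qquad \widehat\sigma^2_{jk|S}=\frac1n\sum_iJ_i(\widehat\psi_i-Q_{jk|S})^2,\qquad T_{jk|S}=\frac{\sqrt n\,Q_{jk|S}}{\widehat\sigma_{jk|S}}.$$

The equidispersion statistic is $T_{jj|S}$, with a two-sided normal p-value. The uncorrelatedness statistic is $T_{jk|S}^2$ for $j\ne k$, with a $\chi_1^2$ p-value; the residual variances in its original definition cancel. At level $\alpha_n$, either test therefore rejects exactly when

$$|T_{jk|S}|\ge\kappa_n:=\Phi^{-1}(1-\alpha_n/2).$$

Zero denominators may be handled by any convention. The proofs show that the denominators that matter are positive with high probability.

## 4 Theory

We state the guarantee for the local tests first and then its consequences for the graph. Appendix A.2 contains the proofs.

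### 4.1 Local test guarantees

**Assumption 1 (Links and tuning).**

*(a) There are constants $L,a$ such that $0<\mu_j(x)\le L(1+\|x\|_1)^a$ for all $j$ and $x$.*

*(b) $h_n=O(n^{-c_h})$ for some $c_h>0$, and $M_n\to\infty$. The value $M_n=\infty$ is allowed.*

**Lemma 2 (Both local tests).** *Let $\boldsymbol X$ follow a Poisson DAG model and let Assumption 1 hold. Fix $S$ and $j,k\notin S$, and put $\psi=e_{j,S}e_{k,S}-\mathbb 1\{j=k\}X_j$.*

*(i) $Q_{jk|S}\xrightarrow{p}\mathbb E\psi$ and $\widehat\sigma^2_{jk|S}\xrightarrow{p}\mathrm{Var}(\psi)\in(0,\infty)$.*

*(ii) If $\mathbb E(\psi\mid\boldsymbol X_S)=0$, then $T_{jk|S}=O_p(1)$.*

### 4.2 Consistency guarantees

**Lemma 3 (Screening of nonparents).** *Let the law of $\boldsymbol X$ factorize along $G$. Suppose that $A$ is ancestral, $j\notin A$, $\mathrm{Pa}(j)\subseteq A$ and $k\in A\setminus\mathrm{Pa}(j)$. Then $X_j$ and $X_k$ are independent given $\boldsymbol X_U$, where $U=\mathrm{Ne}_{G[A]}(k)$.*

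**Theorem 4 (Graph recovery).** *Let $\boldsymbol X$ follow a Poisson DAG model over $G$ with non-degenerate links, and let Assumption 1 hold. If $\epsilon>0$ is fixed, $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then*

$$\mathbb P\big(\widehat G=G\text{ and every node is labeled SELECTED}\big)\longrightarrow1.$$

Theorem 4 of Anonymous (2027) has the same conclusion, with the same conditions on $\epsilon$, $\alpha_n$ and $h_n$. It assumes that the links are Lipschitz and bounded away from zero, which implies Assumption 1(a). It further assumes that the regression functions used by the tests are Lipschitz, and that $M_n\to\infty$ slowly enough for

$$\limsup_{n\to\infty}\frac{M_n\log M_n}{\log n}<\frac1{4p}.\tag{2}$$

It is thus a special case of the theorem above.

The companion result on misspecification, Theorem 5 of that paper, can be deduced as well. It plays no part in the proof of Theorem 4.

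**Theorem 5 (Violation detection).** *Let the law of $\boldsymbol X$ factorize along $G$, and let $\mathcal W\subseteq V$. Suppose that:*

- *every $j\notin\mathcal W$ satisfies (1) with a non-degenerate Lipschitz link bounded away from zero;*
- *every $j\in\mathcal W$ has $\mathbb EX_j^4<\infty$, and has $\Delta_{j|S}\neq0$ and $\mathrm{Var}(e_{j,S}^2-X_j)>0$ for all admissible $S$.*

*Let Assumption 1(b) and (2) hold, with $\epsilon$ and $\alpha_n$ as in Theorem 4. Then, with high probability, the nodes labeled VIOLATION are exactly the nodes of $\mathcal W$ and their descendants.*

## 5 Conclusion and Future Work

PoET is consistent because its smoother behaves like a cell average and the sample occupies few cells. Measuring the regression error on the sample makes the cell probabilities cancel, which removes the need for uniform convergence and for truncation. Like the original result, ours concerns a fixed distribution with $p$ fixed. The cell count grows exponentially with the size of the conditioning set, so an extension to growing $p$ would need control of the sets visited during expansion.

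## A Appendix

### A.1 Comparison with Related Work

The only earlier proof of PoET's consistency that we know is that of Anonymous (2027). Table 1 compares the two proofs of graph recovery.

*Table 1: Ingredients of the two proofs.*

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Tails | Exponential moment; Poisson Chernoff bound | Polynomial moments |
| CMP kernel | Subsequence arguments; lattice sums | One geometric series |
| Rare cells | Lower bound on their probabilities, using (2) | Their probabilities cancel |
| Regression | Uniform rate; Hoeffding and Bernstein inequalities; residual truncation | One bias–variance inequality |
| Tests | Two triangular-array central limit theorems | One second-moment argument |
| Screening | Case analysis of paths | Factorization |

**The original proof.** We keep its outer structure: expand the fitted residuals, make finitely many local decisions correct at once, and induct over layers. Lemma 3 is the probabilistic form of its separation lemma, which we treat as an instance of the Markov blanket property (Pearl, 1988). Its proof of violation detection already uses Chebyshev's inequality in place of Bernstein's, but still seeks a uniform rate and divides by the smallest cell probability. We borrow its way of bounding that probability for Theorem 5 only.

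**Local averaging.** The inverse binomial moment in (4) and the cancellation in (5) come from the analysis of partitioning estimates (Györfi et al., 2002, Chapter 4). Kohler et al. (2009) use moment conditions to treat unbounded designs. Zeng et al. (2024) bound the error of treatment-effect estimators in terms of the number of covariate categories. Inequality (3) is the step that brings CMP smoothing within reach of this type of argument.

**CMP kernels.** Huang (2020) proved that a CMP law with fixed integer mean tends to a point mass as $h\to0$, and Huang et al. (2022) applied this to smoothing. Lemma 6 starts from the same two identities as the kernel estimate of Anonymous (2027). Working with the smaller of the two neighboring ratios makes the bound immediate.

**Residual products.** Shah & Peters (2020, Theorem 6 and Remark 7) showed that in-sample prediction error controls a residual-product test. Our proof of Lemma 2 follows their decomposition, with the usual conditioning argument for cross-fitting (Chernozhukov et al., 2017).

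### A.2 Proofs of the theoretical results

Fix $S$. Let $\mathcal Z=(Z_1,\dots,Z_n)$, $f(z)=\mathbb P(\boldsymbol X_S=z)$ and $m_j(z)=\mathbb E(X_j\mid\boldsymbol X_S=z)$. Define

$$e_{ij}=X_{ij}-m_j(Z_i),\qquad D_{ij}=\sum_rw_{ir}X_{rj}-m_j(Z_i),\qquad R=1+\max_{i\le n,\ j\notin S}\mathbb E(X_{ij}^2\mid Z_i).$$

Then $\widehat e_{ij}=e_{ij}-D_{ij}$. We write $e_j$, $D_j$ and $J$ for the corresponding vectors in $\mathbb R^n$. Products of vectors are entrywise, and $\|\cdot\|_q$ is the unnormalized $\ell_q$ norm.

#### A.2.1 Total error of the CMP smoother

**Lemma 6 (Off-center weights).** *For distinct $u,z\in\mathbb N_0$,*

$$\frac{K_{z,h}(u)}{K_{z,h}(z)}\le\frac{\rho}{(1-\rho)^2},\qquad\text{where }\rho=\exp\Big\{-\frac1{2h(z+1)}\Big\}.$$

*Proof.* The case $z=0$ is trivial. For $z\ge1$, let $\pi(u)$ be the ratio on the left, with $\pi(u)=0$ for $u<0$. The form of the kernel gives $\pi(z\pm q)\le r_\pm^q$ for $q\ge1$, where $r_+=\lambda/(z+1)^{1/h}$ and $r_-=z^{1/h}/\lambda$. Since $r_+r_-=\{z/(z+1)\}^{1/h}\le\rho^2$, one of $r_+,r_-$ is at most $\rho$. Because the kernel has mean $z$,

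$$\sum_{q\ge1}q\,\pi(z+q)=\sum_{q\ge1}q\,\pi(z-q).$$

One side, and hence each side, is at most $\sum_qq\rho^q=\rho/(1-\rho)^2$. Every $\pi(u)$ with $u\ne z$ appears on one of the sides with coefficient at least one. □

**Lemma 7 (Counting cells).** *In a Poisson DAG model satisfying Assumption 1, $\boldsymbol X$ has moments of all orders, and the weights $w_{ir}$ are all defined with high probability. For every $\eta>0$ and $j\notin S$,*

$$R=O_p(n^\eta),\qquad\|D_j\|_2^2=O_p(n^\eta).$$

*Proof.* Each moment of a Poisson variable is a polynomial in its mean. Since the links grow polynomially, induction along a topological order shows that all moments of $\boldsymbol X$ are finite.

Fix $\delta\in(0,c_h)$. By Markov's inequality, the maximum of $n$ copies of a variable with all moments is at most $n^\delta$ with high probability. With conditional Jensen's inequality, this gives $R=O_p(n^\delta)$. As $f(0)>0$, it also shows that the $\mathcal Z$-measurable event

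$$F=\{\text{every }Z_i\text{ lies in }[0,n^\delta]^S,\text{ and every }I_b^c\text{ contains an }r\text{ with }Z_r=0\}$$

has high probability. On $F$ all weights are defined, because $K_{z,h}(0)>0$.

*Step 1: one observation.* Work on $F$. Let $N_b(z)=\#\{r\notin I_b:Z_r=z\}$, fix $i\in I_b$, and put $N=N_b(Z_i)$. The weight $w_{ir}$ is proportional to $K_{Z_i,h_n}(Z_r)/K_{Z_i,h_n}(Z_i)$. This ratio is $1$ if $Z_r=Z_i$. Otherwise it is at most $1/n$ for all large $n$, by Lemma 6 applied to each coordinate, since $1/\{h_n(n^\delta+1)\}$ grows at least as fast as a positive power of $n$. The ratios with $Z_r\ne Z_i$ therefore have a sum $s\le1$, and

$$\sum_{r:Z_r\ne Z_i}w_{ir}=\frac s{N+s}\le\frac1{N+1},\qquad \sum_rw_{ir}^2\le\max_rw_{ir}\le\frac1{\max(N,1)}\le\frac2{N+1}.$$

Both bounds include the case $N=0$.

Given $\mathcal Z$, the $X_{rj}$ are independent, with means $m_j(Z_r)\in[0,\sqrt R]$ and variances at most $R$. By the first bound, the conditional mean of $D_{ij}$ is at most $\sqrt R/(N+1)$ in absolute value. By the second, its conditional variance is at most $2R/(N+1)$. Hence, on $F$,

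$$\mathbb E(D_{ij}^2\mid\mathcal Z)\le\frac{3R}{1+N_b(Z_i)}.\tag{3}$$

*Step 2: summing over the sample.* The count $N_b(z)$ is binomial with parameters $|I_b^c|\ge cn$ and $f(z)$, so

$$\mathbb E\frac1{1+N_b(z)}=\int_0^1\mathbb E(1-t)^{N_b(z)}\,dt=\int_0^1\{1-f(z)t\}^{|I_b^c|}\,dt\le\frac1{cnf(z)}.\tag{4}$$

For $i\in I_b$, this count is independent of $Z_i$. Therefore

$$\mathbb E\Big[\mathbb 1_F\frac{\|D_j\|_2^2}{R}\Big]\le3n\sum_{z\in\mathbb N_0^S\cap[0,n^\delta]^S}f(z)\cdot\frac1{cnf(z)}\le\frac3c(n^\delta+1)^p.\tag{5}$$

Markov's inequality gives $\|D_j\|_2^2=O_p(n^{(p+1)\delta})$, and $\delta$ can be taken arbitrarily small. □

#### A.2.2 Proof of the local test guarantees

*Proof of Lemma 2.* Let $\psi_i=e_{ij}e_{ik}-\mathbb 1\{j=k\}X_{ij}$. These are independent copies of $\psi$, and

$$\widehat\psi_i-\psi_i=D_{ij}D_{ik}-e_{ij}D_{ik}-e_{ik}D_{ij}.\tag{6}$$

*Part (i).* For $\ell\in\{j,k\}$, Lemma 7 and the inequality $\|\cdot\|_4\le\|\cdot\|_2$ give

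$$\mathbb EX_\ell^4<\infty,\qquad\|JD_\ell\|_4=o_p(n^{1/4}).\tag{7}$$

In particular $\|e_\ell\|_4=O_p(n^{1/4})$. Applying $\|uv\|_2\le\|u\|_4\|v\|_4$ to (6) yields $\sum_iJ_i(\widehat\psi_i-\psi_i)^2=o_p(n)$. Also,

$$\mathbb E\sum_i(1-J_i)\psi_i^2\le n\,\mathbb E\big[\psi^2\mathbb 1\{\|\boldsymbol X_S\|_1>M_n\}\big]=o(n).\tag{8}$$

Thus $n^{-1}\sum_i(J_i\widehat\psi_i-\psi_i)^2\xrightarrow{p}0$. By the triangle inequality and the law of large numbers, the first two sample moments of $J_i\widehat\psi_i$ tend to $\mathbb E\psi$ and $\mathbb E\psi^2$. Since $n^{-1}\sum_iJ_i\xrightarrow{p}1$, both limits in (i) follow.

The links are positive, so $\boldsymbol X$ has full support. For a fixed value of $\boldsymbol X_S$, $\psi$ is a nonconstant polynomial in $X_j$ and $X_k$. Hence $\mathrm{Var}(\psi)>0$.

*Part (ii).* Given $\mathcal Z$, the terms $J_i\psi_i$ are independent and centered. Their sum has second moment at most $n\mathbb E\psi^2$, so it is $O_p(\sqrt n)$. By (i), it suffices to show that each term on the right of (6), multiplied by $J_i$ and summed over $i$, is $o_p(\sqrt n)$.

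The first sum is bounded by $\|D_j\|_2\|D_k\|_2=o_p(\sqrt n)$. For the second, fix a fold $I_b$ and condition on $\mathcal Z$ and on all observations outside $I_b$. For $i\in I_b$, the factors $J_iD_{ik}$ are then fixed, while the $e_{ij}$ are independent and centered with variances at most $R$. So $\sum_{i\in I_b}J_ie_{ij}D_{ik}$ has conditional second moment at most $R\|D_k\|_2^2=o_p(n)$. By the conditional Chebyshev inequality it is $o_p(\sqrt n)$, and the number of folds is fixed. The third sum is symmetric to the second. □

*Remark.* Under the null in (ii), conditional centering and (8) give $\sum_i(1-J_i)\psi_i=o_p(\sqrt n)$. Hence $\sqrt nQ_{jk|S}=n^{-1/2}\sum_i\psi_i+o_p(1)$, and the ordinary central limit theorem recovers the normal and $\chi^2_1$ limits of Anonymous (2027). We do not use them.

#### A.2.3 Proofs of the structural results

*Proof of Lemma 3.* The set $A'=A\cup\{j\}$ is ancestral, so $\boldsymbol X_{A'}$ has mass function $\prod_{v\in A'}\mathbb P(x_v\mid x_{\mathrm{Pa}(v)})$. As $j$ is not a child of $k$, the variable $x_k$ appears only in the factors of $k$ and of its children in $A$. Those factors involve only $x_k$ and $x_U$. Given $\boldsymbol X_U$, the variable $X_k$ is therefore independent of the remaining coordinates in $A'$, which include $X_j$. □

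*Proof of Theorem 4.* We have $\kappa_n\to\infty$ and $\kappa_n^2\le2\log(2/\alpha_n)=o(n)$. With high probability, then, a test accepts if its statistic is $O_p(1)$, and rejects if $T/\sqrt n$ has a nonzero limit. There are finitely many triples $(j,k,S)$, so Lemma 2 shows that the following hold simultaneously with high probability.

- **(a)** *For admissible $S$, the equidispersion test of $j$ accepts $S$ if and only if $\mathrm{Pa}(j)\subseteq S$.* If $S$ contains the parents, then $X_j$ is Poisson given $\boldsymbol X_S$, so $\mathbb E(\psi\mid\boldsymbol X_S)=0$. Otherwise $\mathbb E\psi=\Delta_{j|S}>0$.
- **(b)** *The uncorrelatedness test accepts whenever $X_j$ and $X_k$ are independent given $\boldsymbol X_S$.* Here again $\mathbb E(\psi\mid\boldsymbol X_S)=0$.
- **(c)** *The inequality $Q_{jj|S\cup\{k\}}-Q_{jj|S}\le\epsilon$ always holds.* Its left side tends to $\mathbb Ee_{j,S\cup\{k\}}^2-\mathbb Ee_{j,S}^2\le0$.

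Assume (a)–(c). Suppose that round $t$ begins with $A=\mathcal L_{<t}$ and $H=G[A]$, as it does for $t=1$. Take $j\notin A$. Since $A$ is ancestral, all its subsets are admissible for $j$.

If $\mathrm{Pa}(j)\not\subseteq A$, then by (a) every subset of $A$ is rejected, and $j$ is deferred.

If $\mathrm{Pa}(j)\subseteq A$, then Lemma 3 and (b) give $C\subseteq\mathrm{Pa}(j)$. By (c), expansion adds every node it visits, so by (a) it ends at an accepted set containing $\mathrm{Pa}(j)$. By (a) again, pruning keeps each parent and deletes each nonparent outside $C$. As $C$ contains no nonparent, the result is $\mathrm{Pa}(j)$.

Round $t$ thus assigns exactly $\mathcal L_t$, with the correct parents. By induction, all nodes are assigned and $\widehat G=G$. □

#### A.2.4 Extension to violation detection

*Proof of Theorem 5.* Let $V_0$ be the set of nodes that are neither in $\mathcal W$ nor descended from it. This set is ancestral, and $\boldsymbol X_{V_0}$ satisfies the hypotheses of Theorem 4 over $G[V_0]$. It suffices to show that, with high probability, the equidispersion test of each $j\notin V_0$ rejects each $S\subseteq V_0$. On that event no node outside $V_0$ is ever assigned. The searches for nodes in $V_0$ then coincide with those of PoET run on $\boldsymbol X_{V_0}$ alone, which assigns all of them with high probability.

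Fix such $j$ and $S$, and note that $S$ is admissible for $j$. For $j\in\mathcal W$, we have $\Delta_{j|S}\ne0$ and $\mathrm{Var}(e_{j,S}^2-X_j)>0$ by hypothesis. For $j\notin\mathcal W$, the same holds because $j$ has a parent outside $V_0$ and $X_j$ has full support given $\boldsymbol X_S$. The limits in Lemma 2(i) were deduced from (7) alone, so rejection follows once we verify (7).

Induction along $G$, using the Lipschitz links, shows that every coordinate has a finite fourth moment. Hence $R=O_p(n^{1/2})$. The empirical quantile is $O_p(1)$, so $\widetilde M_n=M_n$ with high probability, and we may take the threshold to be $M_n$.

For $\|z\|_1\le M_n$, extend $z$ by zeros to $x\in\mathbb N_0^{V_0}$ and evaluate the links at $x$. They are bounded below and are $O(M_n)$, while $\prod_vx_v!\le M_n^{M_n}$. By (2), for large $n$ and uniformly in $z$,

$$f(z)\ge\prod_{v\in V_0}\frac{e^{-\mu_v}\mu_v^{x_v}}{x_v!}\ge\exp\{-M_n\log M_n-O(M_n)\}\ge n^{-1/4}.$$

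The event $F$ still has high probability, since it concerns only $\boldsymbol X_{V_0}$. Inequalities (3) and (4) also remain valid, since they require only a nonnegative response with a second moment. Now $D_{ij}$ depends on $i$ only through its fold and its cell. Bounding the maximum by a sum over these pairs gives

$$\mathbb E\Big[\mathbb 1_F\frac{\max_iJ_iD_{ij}^2}{R}\Big]\le\frac{3B(M_n+1)^p}{c\,n^{3/4}}.$$

Since $M_n=O(\log n)$ and $R=O_p(n^{1/2})$, we obtain $\max_iJ_i|D_{ij}|=o_p(1)$. This implies $\|JD_j\|_4=o_p(n^{1/4})$, which completes the verification of (7). □
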